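# Optimal Fees in Networked Markets with Private Network Positions

Claude

*Autonomous unpublished manuscript*

The revenue-maximizing fees of a platform in a buyer-seller network generally depend on each trader's position in the network, which the platform may not observe. We study the platform's problem when the value and the position of every buyer and seller are private. Traders are indifferent among compatible partners, payments are bounded, and lotteries are excluded. With infinitesimal traders, incentive compatibility then amounts to envy-freeness on both sides of the market. Imposed on buyers alone, this requirement gives a pricing problem with no constant-factor approximation unless NP = ZPP.

We show that imposing it on both sides makes the problem tractable on every network, without regularity assumptions. The envy-free, market-clearing price profiles form a lattice on which revenue is modular. For finite markets with distinct values and distinct costs, we compute an optimal envy-free allocation in strongly polynomial time. For continuum markets with bounded values and strictly monotone supply and demand, an optimal deterministic mechanism gives each type exactly its outcome under some flat fee. When these curves are also piecewise linear, we obtain fully polynomial-time approximation schemes for the optimal mechanism and for the optimal price-dependent fee schedule. The latter allows finitely many scenarios for the populations and the network.

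*Key words*: Pricing and Revenue Management; Buyer-seller Networks; Multidimensional Screening; Envy-free Pricing

## 1. Introduction

Online marketplaces earn their revenues from the gap between what a buyer pays and what a seller receives. The right size of this gap depends on who can trade with whom. Birge et al. (2021) capture this with a bipartite network of buyer and seller types in which prices form competitively. They find the optimal fees by convex optimization and show that these fees generally differ across types on both sides. They also show that a common commission and subscription can lose almost all of the revenue.

Type-specific fees require the platform to know each trader's type. But a type records which partners a trader can accept, such as the neighborhoods where a guest would stay or the jobs a freelancer can do. If one type gets better terms, others will claim it. The convex program does not respect these incentives. It also does not apply to the two restricted schemes that Birge et al. examine, common fees and one-sided fees, for which they use grid search.

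This paper asks how a platform should set payments when it observes neither values nor positions. This is a screening problem with multidimensional private information on both sides, and there is good reason to expect it to be intractable. If only the buyers' positions are hidden, the platform sets a price for each seller type and each buyer picks her cheapest compatible option. That is unit-demand envy-free pricing, which is hard to approximate.

Our main finding is that hiding the sellers' positions as well removes this difficulty. For continuum markets with strictly monotone supply and demand (Assumption 1), the picture is as follows.

| Positions observed | Optimal fees |
|---|---|
| Both sides | Convex program, for regular distributions (Birge et al. 2021) |
| Sellers only | No constant-factor approximation unless NP = ZPP, even for uniform distributions (Proposition 2) |
| Neither side | Fully polynomial-time approximation scheme (FPTAS), for piecewise linear curves (Theorem 3) |

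The reason is structural. Given two envy-free price profiles that clear the market, there is a third in which every buyer *and* every seller gets the better of her two utilities, and a fourth in which everyone gets the worse. The two new profiles earn the same total revenue as the original two (Theorem 1). We draw three consequences.

First, in a finite market with distinct values and distinct costs, the optimal envy-free allocation can be computed exactly by a minimum cut (Theorem 2).

Second, under Assumption 1, an optimal mechanism can be assembled from flat-fee equilibria. Each type is assigned a fee and trades as it would if the whole market were charged that fee. One condition per edge determines which assignments are feasible (Theorem 3). If trade links all active types under every flat fee, then a single flat fee is an optimal deterministic mechanism, however different the distributions are (Corollary 1).

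Third, under the same assumption, a fee that depends only on the transaction price causes no network spillovers between price levels. For piecewise linear curves this gives an FPTAS for the best such schedule, including when the market is drawn from a finite list of scenarios (Theorem 4). For this class of fees, it addresses the question of uncertain populations that Birge et al. leave open.

Proofs are in the appendix.

### 1.1. Literature Review

We use the baseline model of Birge et al. (2021) and cite their results by the numbering of the working paper. We do not cover the match-specific values allowed in their published version. Banerjee et al. (2017) and D'Amico-Wong et al. (2024) study platforms that design the network itself.

Optimal intermediation with private values goes back to Myerson and Satterthwaite (1983). Loertscher and Niedermayer (2012), Niazadeh et al. (2014), and Wang and Wright (2017) study price-dependent fees. Gomes and Pavan (2016) and Liu et al. (2026) study two-sided screening with vertically ordered traders. In our setting, private information includes a position in an arbitrary network.

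Revenue-maximizing envy-free pricing was formulated by Guruswami et al. (2005). Briest (2008) and Chalermsook et al. (2012, 2013) prove hardness for buyers who have one value and a set of acceptable items. Known tractable cases restrict preferences to metric substitution costs (Chen et al. 2011), to two items per buyer (Chen and Deng 2014), or to single-minded buyers facing bundle prices (Fiat and Wingarten 2009). We leave the acceptable sets unrestricted and require that sellers also be free of envy.

Several of our tools come from matching theory. Lemma 1 resembles the decomposition lemma of Demange and Gale (1985). In the lattice of Shapley and Shubik (1971) the two sides have opposed interests, whereas in ours their interests agree. One subroutine adapts the overdemanded sets of Demange et al. (1986). Optimizing over a lattice by a minimum cut follows Picard (1976), Irving et al. (1987), and Hochbaum and Naor (1994). Finally, Birge et al. use Fujishige (1980) to obtain a fee-independent decomposition of the network when all types on a side share one distribution. Theorem 4(i) is a counterpart for heterogeneous distributions.

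## 2. Model and Preliminary Results

There are $n$ seller types $\mathcal S$ and $m$ buyer types $\mathcal B$. They are the nodes of a bipartite graph with edge set $E$ and no isolated nodes. We write $i$ for a seller type, $j$ for a buyer type, and $t$ for either. Each trader supplies or demands one unit and has quasilinear utility. She is indifferent among partners of adjacent types and cannot trade with anyone else.

Let $S_i(c)$ be the mass of type-$i$ sellers with cost at most $c$, and $D_j(v)$ the mass of type-$j$ buyers with value at least $v$. All payments lie in an interval $[0,H]$, where $S_i(0)=D_j(H)=0$. We consider two kinds of markets.

- In a *continuum market*, traders are infinitesimal and all $S_i$ and $D_j$ are continuous.
- In a *finite market*, each node is one trader. The sellers' costs are distinct, the buyers' values are distinct, and all lie in $(0,H)$.

An *allocation* matches compatible traders and specifies, for each match, what the buyer pays and what the seller receives. The platform keeps the difference. Unmatched traders pay and receive nothing.

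**Definition 1.** An allocation is *envy-free* if no trader gains by staying out, and no trader gains by taking the partner and payment of another trader on her side whose partner is compatible with her. We write $V_{EF}$ for the supremum of revenue over envy-free allocations.

In a continuum market, this is the incentive constraint of a platform that observes neither types nor values. A deterministic direct mechanism maps each reported type and value either to no trade or to a partner type and a payment, and truthful reports must clear the market. A single report does not affect the market, so a trader who misreports obtains the deal of the trader she imitates. The mechanism is therefore incentive compatible and individually rational exactly when its allocation is envy-free. In a finite market, we treat envy-freeness as a requirement in its own right and do not claim strategy-proofness; see Azevedo and Budish (2019) for the connection.

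We describe allocations by giving each type a *mark* $z_t=(c_t,v_t)\in[0,H]^2$. In the trades of type $t$, the seller receives $c_t$ and the buyer pays $v_t$. We call $v_t-c_t$ the *fee*. Marks are ordered coordinatewise, and two marks are *comparable* if one is weakly larger than the other.

**Definition 2.** A profile of marks $z$ induces quantities $q_i=S_i(c_i)$ and $q_j=D_j(v_j)$. It is *admissible* if there is a flow $x\ge 0$ on $E$ such that

$$z_j\le z_i \quad\text{for all }(i,j)\in E, \tag{1a}$$
$$\sum_j x_{ij}=q_i,\qquad \sum_i x_{ij}=q_j \quad\text{for all } i,j, \tag{1b}$$
$$z_j=z_i \quad\text{whenever } x_{ij}>0. \tag{1c}$$

A type is *active* if $q_t>0$ and *idle* otherwise.

Condition (1a) says that no compatible seller is cheaper for a buyer, and that no compatible buyer is more lucrative for a seller. The revenue of an admissible profile is

$$V(z)=\sum_j v_jD_j(v_j)-\sum_i c_iS_i(c_i)=\sum_i (v_i-c_i)q_i. \tag{2}$$

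**Proposition 1.** *In both kinds of markets, $V_{EF}$ is the maximum of $V(z)$ over admissible profiles. Each admissible $z$ is implemented by an envy-free allocation with revenue $V(z)$. In it, a type-$j$ buyer with value $w$ has utility $(w-v_j)^+$, and a type-$i$ seller with cost $a$ has utility $(c_i-a)^+$.*

For profiles $z,z'$, define

$$(z\vee z')_t=(\max\{c_t,c'_t\},\min\{v_t,v'_t\}),\qquad (z\wedge z')_t=(\min\{c_t,c'_t\},\max\{v_t,v'_t\}).$$

The first gives every trader the better of her two prices, and the second gives her the worse. Thus $z\vee z'$ expands supply and demand at the same time, and it is not evident that the market still clears.

**Theorem 1.** *In both kinds of markets, if $z$ and $z'$ are admissible, then so are $z\vee z'$ and $z\wedge z'$. Moreover,*
$$V(z\vee z')+V(z\wedge z')=V(z)+V(z').$$

## 3. Revenue Maximization with Private Positions

### 3.1. Finite Markets

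By Theorem 1, the platform maximizes a separable function over a lattice. The lattice may have exponentially many relevant elements. However, it is determined by polynomially many implications of the form "if this price is at least this unfavorable, then so is that one." An auction-like procedure finds these implications.

**Theorem 2.** *In a finite market (with distinct values and distinct costs), a revenue-maximizing envy-free allocation can be computed in strongly polynomial time, on any network. The algorithm uses $O((n+m)^4)$ bipartite matching computations and one minimum cut.*

Proposition 2 below shows that ties cannot be allowed in general.

### 3.2. Continuum Markets

We now turn to the setting of Birge et al. (2021).

**Assumption 1.** The market is a continuum market. Each $S_i$ is strictly increasing on $[0,H]$. Each $D_j$ is strictly decreasing on $[0,\bar v_j]$ and zero from $\bar v_j$ on, where $0<\bar v_j\le H$.

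Relative to their assumptions, we require that values be bounded and that supply not run out below $H$. We do not require differentiability or regularity. For computational statements, we call a market *piecewise linear* if its curves are piecewise linear on $[0,H]$ and are given by lists of rational breakpoints. An FPTAS attains a $1-\varepsilon$ fraction of the optimum in time polynomial in the input length and $1/\varepsilon$.

A *schedule* is a continuous nondecreasing function $\beta$ on $[0,\infty)$ with $\beta(p)\ge p$ and $\beta(0)\le H$. When a seller receives $p$, her buyer pays $\beta(p)$. An *equilibrium* consists of seller prices $p_i\ge0$ and a flow. With $p_j=\min_{i:(i,j)\in E}p_i$, the flow must have node totals $S_i(p_i)$ and $D_j(\beta(p_j))$, and it may use only edges with $p_i=p_j$.

The *flat fee* $\tau\in[0,H]$ is the schedule $\beta(p)=p+\tau$, which is a common subscription. Its equilibrium prices $p_t(\tau)$ and quantities $q_t(\tau)$ exist and are unique (Lemma 4). Let

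$$e_t(\tau)=(p_t(\tau),\,p_t(\tau)+\tau),\qquad
z_t(\tau)=\begin{cases} e_t(\tau) & \text{if } q_t(\tau)>0,\\ (0,\bar v_t) & \text{if $t$ is an idle buyer type},\\ (0,H) & \text{if $t$ is an idle seller type}.\end{cases}$$

Now let each type have its own fee $\tau_t\in[0,H]$, and consider

$$\max_{\boldsymbol\tau}\ \sum_{i\in\mathcal S}\tau_i\,q_i(\tau_i)\qquad\text{s.t.}\quad z_j(\tau_j)\le z_i(\tau_i)\quad\text{for all }(i,j)\in E. \tag{3}$$

This problem has no flow variables and no market-clearing constraints.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) If $\boldsymbol\tau$ is feasible in (3), then the profile $(z_t(\tau_t))_t$ is admissible. Conversely, for every admissible profile whose active types have nonnegative fees, some profile of this form has the same active types and the same marks for them.*

*(ii) The optimal value of (3) is $V_{EF}$.*

*(iii) For piecewise linear markets, there is an FPTAS for the optimal deterministic mechanism. The mechanism it returns is exactly incentive compatible and clears the market exactly.*

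By part (i), the equilibria under flat fees, together with the edge set, contain all the information needed to design an optimal mechanism. They also show when there is nothing to gain from discrimination.

**Corollary 1.** *Under Assumption 1, suppose that for every flat fee, the edges used by some equilibrium flow connect all active types. Then a flat fee is optimal among deterministic mechanisms.*

## 4. Simpler Fee Schemes

### 4.1. Price-Dependent Fees

A schedule needs no reports, since the platform simply posts it and lets prices form. Schedules include common commissions and subscriptions, as well as tiered commission rates. Let $V_{sch}$ be the supremum of equilibrium revenue over schedules.

Call an allocation *collusion-proof* if no matched buyer and seller would both strictly gain by replacing their two payments with those of another matched pair.

**Theorem 4.** *Suppose that Assumption 1 holds.*

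*(i) Under any schedule $\beta$, the point $(p_i,\beta(p_i))$ of seller type $i$ is the unique intersection of the graph of $\beta$ with the curve $\mathcal C_i=\{e_i(\tau):\tau\in[0,H]\}$.*

*(ii) $V_{sch}$ equals the supremum of revenue over allocations that are envy-free and collusion-proof.*

*(iii) For piecewise linear markets, there is an FPTAS for the optimal schedule. The same holds for expected revenue if the schedule is posted before the market is drawn from an explicit finite list of such markets, with rational probabilities and a common $H$.*

The curve $\mathcal C_i$ does not depend on $\beta$. Hence changing the schedule at other prices has no effect on seller type $i$, even if it changes what her neighbors in the network do. In part (iii), the scenarios may differ in their populations, distributions, and networks.

**Example 1.** Proposition 3 of Birge et al. (2021) uses $n$ disjoint edges, with supply $8^{-i}c$ and demand $16^{-i}(4^i-v)^+$ on edge $i$. They show that common commissions and subscriptions earn an $O(1/n)$ fraction of the revenue from optimal type-specific fees. The optimal mark on edge $i$ has $c_i=4^i/(2^{i+1}+2)$ and $v_i=c_i+4^i/2$. Both coordinates increase with $i$, so a schedule passes through all these marks. It earns the full revenue without observing any type. □

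### 4.2. One-Sided Fees and Ties

Birge et al. also consider type-specific fees that are charged only to sellers. Such fees respect the buyers' incentives but need not respect the sellers'. Our next result shows that this problem is hard, and that the absence of ties matters in Theorem 2. Both parts are short reductions from known hardness results.

**Proposition 2.** *Unless NP = ZPP, neither of the following has a polynomial-time constant-factor approximation:*

*(i) finding optimal seller-only fees together with their equilibrium prices, even for uniform distributions that satisfy Assumption 1;*

*(ii) finding an optimal envy-free allocation among finitely many traders whose costs and values may be tied.*

## 5. Welfare and Revenue Maximization

A platform or regulator may also value the traders' total surplus,
$$U(z)=\sum_j\int_{v_j}^H D_j(v)\,dv+\sum_i\int_0^{c_i}S_i(c)\,dc.$$
One might expect a larger weight on $U$ to help some types at the expense of others. With private positions, this does not happen.

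**Corollary 2.** *In either kind of market, let $z$ and $z'$ maximize $V+\alpha U$ and $V+\alpha' U$ over admissible profiles, where $\alpha<\alpha'$. Then every buyer and seller, outside a set of mass zero, is weakly better off under $z'$.*

## 6. Conclusion

When network positions are private on both sides, the incentive constraints of buyers and sellers together produce a lattice. Under our assumptions, this makes revenue maximization tractable on arbitrary networks, although the problem with only the buyers' constraints is hard to approximate.

Our results concern deterministic mechanisms, exact incentive constraints, and indifference among compatible partners. Lotteries or approximate incentives may raise revenue, and we have not measured by how much. It also remains open whether (3) can be solved exactly in polynomial time, and how much of Theorem 3 survives with match-specific values.

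## Appendix

### A. Auxiliary Results

We write $q(A)=\sum_{t\in A}q_t$. The first lemma uses only that supply is nondecreasing and demand is nonincreasing.

**Lemma 1.** *Let $z,z'$ be admissible, with flows $x,x'$ and quantities $q,q'$. Partition the types into*
$$P=\{t:c_t>c'_t,\ v_t<v'_t\},\qquad P'=\{t:c_t<c'_t,\ v_t>v'_t\},$$
*and the set $R$ of types whose two marks are comparable.*

*(i) No edge used by $x$ or $x'$ joins two different classes.*

*(ii) We have $q_t=q'_t$ on $R$, and $z'_i=z'_j$ on every edge inside $R$ that $x$ uses.*

**Proof.** Let $I$ and $J$ be the seller and buyer types with $z_t\ge z'_t$. If $x_{ij}>0$ and $i\in I$, then $z_j=z_i\ge z'_i\ge z'_j$, so $j\in J$. If $x'_{ij}>0$ and $j\in J$, then $z'_i=z'_j\le z_j\le z_i$, so $i\in I$. Monotonicity gives $q_j\le q'_j$ on $J$ and $q'_i\le q_i$ on $I$. Hence
$$q(I)\le q(J)\le q'(J)\le q'(I)\le q(I).$$
All four inequalities are therefore equalities. The second and fourth give $q=q'$ on $I\cup J$. The first and third show that neither flow crosses the boundary of $I\cup J$. The same holds for $\{t:z_t\le z'_t\}$, and hence for the union $R$ of the two sets.

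Next let $x_{ij}>0$. If $i\in P$, then $c_j=c_i>c'_i\ge c'_j$, so $j\notin P'$. If $j\in P$, then $v_i=v_j<v'_j\le v'_i$, so $i\notin P'$. Thus $x$ does not join $P$ and $P'$, and by symmetry neither does $x'$. This proves (i).

Inside $R$, the two flows have the same node totals. Therefore
$$\sum_{i,j\in R}x_{ij}(z'_i-z'_j)=\sum_{i,j\in R}x'_{ij}(z'_i-z'_j)=0.$$
Every term on the left is a nonnegative vector by (1a), so each is zero. Q.E.D.

The next lemma is the standard reduction to maximum closure.

**Lemma 2.** *Let $Y\subset\mathbb R^d$ be closed under coordinatewise maximum. Consider finitely many conditions of the form "$y_k\ge a$", each with a real weight. Suppose we are given the least element of $Y$ and, for each condition, the least element of $Y$ satisfying it. Then one minimum cut finds $y\in Y$ maximizing the total weight of the conditions it satisfies.*

**Proof.** Discard the conditions met by the least element of $Y$, since all elements meet them. Draw an arc from condition $A$ to condition $B$ if the least element satisfying $A$ also satisfies $B$. The set of conditions met by any $y\in Y$ has no outgoing arc.

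Conversely, take a set $Z$ of conditions with no outgoing arc. The maximum of their least elements lies in $Y$ and meets exactly the conditions in $Z$. For $Z=\emptyset$, use the least element of $Y$. A maximum-weight set with no outgoing arc is found by one minimum cut (Picard 1976). Q.E.D.

**Lemma 3.** *Under Assumption 1, if a type has comparable marks in two admissible profiles, then it is either idle in both, or active in both with equal marks.*

**Proof.** By Lemma 1(ii), $q=q'$ on $R$. An active type in $R$ lies on an edge $(i,j)$ used by $x$, and this edge is inside $R$. Strict monotonicity gives $c_i=c'_i$ and $v_j=v'_j$. Since $z_i=z_j$ and $z'_i=z'_j$, all four marks coincide. Q.E.D.

We will often use the fact that two marks with the same fee are comparable.

**Lemma 4.** *Under Assumption 1, every schedule has an equilibrium, and the marks $(p_t,\beta(p_t))$ of any equilibrium are admissible. Flat-fee prices and quantities are unique. For $\tau<\tau'$, each type $t$ is either idle at both fees or satisfies*
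$$p_t(\tau')<p_t(\tau)\quad\text{and}\quad p_t(\tau')+\tau'>p_t(\tau)+\tau. \tag{4}$$
*The functions $p_t$ and $q_t$ are continuous and nonincreasing, $p_t(\tau)+\tau$ is nondecreasing, and $p_t(H)=q_t(H)=0$.*

**Proof.** Extend $\beta$ by $\beta(0)$ to negative arguments. Minimize the convex, continuously differentiable function
$$\Phi(p)=\sum_i\int_0^{p_i}S_i(u)\,du-\sum_j\int_0^{p_j}D_j(\beta(u))\,du \tag{5}$$
subject to $p_j\le p_i$ on $E$. Truncating all coordinates to $[0,H]$ preserves the constraints and does not increase $\Phi$. Hence a global minimizer exists in that box.

Its Lagrange multipliers form a flow with the required node totals, supported on edges with $p_i=p_j$. A buyer type with no tight edge has zero demand, and we raise its $p_j$ to the lowest adjacent price. The result is an equilibrium.

In any equilibrium, an active seller type has $\beta(p_i)<H$ and an idle one has $p_i=0$. So the marks lie in $[0,H]^2$, and they satisfy (1).

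Two equilibria for the same flat fee have comparable marks. Lemma 3, together with $p_i=0$ for idle sellers, gives uniqueness. For $\tau<\tau'$, the marks $e_t(\tau)$ and $e_t(\tau')$ differ. Unless $t$ is idle at both fees, Lemma 3 makes them incomparable, which is (4).

It follows that $0\le p_i(\tau)-p_i(\tau')\le\tau'-\tau$ for sellers. Taking minima gives the same for buyers. This yields continuity and monotonicity. At $\tau=H$ there is no demand, so all prices and quantities are zero. Q.E.D.

For piecewise linear markets, call a map $f:[0,H]\to[0,H]$ *tame* if it has three properties:

- It is nondecreasing and $f(a)\le a$.
- It can be evaluated exactly at rational $a$ in polynomial time.
- The denominator of $f(a)$ is at most $2^{\operatorname{poly}(L)}$ times that of $a$, where $L$ is the encoding length of the market.

**Lemma 5.** *Consider a piecewise linear market satisfying Assumption 1.*

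*(i) The functions $p_t(\tau)$, $p_t(\tau)+\tau$, and $q_t(\tau)$ can be evaluated exactly in polynomial time. So can the first $\tau$ at which one of them reaches a given rational level. Each operation multiplies the denominator of its argument by at most $2^{\operatorname{poly}(L)}$.*

*(ii) Let $Y$ consist of the fee vectors, indexed by a set of types containing $\mathcal S$, that satisfy polynomially many constraints $\tau_u\ge f_{tu}(\tau_t)$ with tame maps. There is an FPTAS for maximizing $\sum_i\tau_iq_i(\tau_i)$ over $Y$.*

**Proof.** *Part (i).* For a rational flat fee, (5) is separable, convex, and piecewise quadratic. Splitting each variable at its breakpoints gives a convex quadratic program. Such programs can be solved exactly in polynomial time (Kozlov et al. 1980).

To bound denominators, fix a linear piece of every supply and demand curve. Fix also a set of edges covering all buyer types, on which $p_i=p_j$ and outside which the flow is zero. The equilibria $(\tau,p,x)$ consistent with these choices form a polytope whose description has polynomial length.

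The projection of this polytope to $(\tau,p_t)$ or $(\tau,q_t)$ is a convex subset of the graph of a function. If nonempty, it is therefore a segment, possibly a single point. Its endpoints are projections of vertices, so they have polynomial encoding length. Finitely many such segments cover each graph.

A function value is obtained by interpolating on one segment. A first hitting time is either an endpoint or the solution of a linear equation on one segment. This gives the denominator bounds. By monotonicity, bisection approximates the hitting time. Given the denominator bound, continued fractions then recover it exactly in polynomial time (Grötschel et al. 1988, Section 5.1).

*Part (ii).* Rounding fees to a grid could violate the constraints. We therefore discretize only the objective and keep the feasible set exact.

*Step 1: least elements.* The set $Y$ is closed under maximum and contains every constant vector, including $0$. Fix $t$ and $a$, and regard the constraints as arcs $t\to u$. For each $u$, let $\tau_u$ be the largest number obtained by applying to $a$ the maps along a walk from $t$ to $u$. The empty walk is allowed, and $\tau_u=0$ if there is no walk.

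The maps are nondecreasing and never exceed their argument, so deleting a cycle from a walk cannot lower the result. Thus walks with fewer than $n+m$ arcs suffice. The vector just defined is the least element of $Y$ with $\tau_t\ge a$. It is computed by $n+m$ Bellman-Ford rounds, and tameness keeps all encoding lengths polynomial.

*Step 2: the objective.* Let $V_0$ be the revenue of the flat fee $\frac12\min_j\bar v_j$. It is positive, since without trade all seller prices would be zero and demand would be positive. It has polynomial encoding length by part (i). Let $Q$ be the total mass of buyers and $\delta=\varepsilon V_0/n$. Form a grid $0=a_0<\dots<a_K=H$ from $0$ and the following points:

- the numbers $H(1+\varepsilon)^{-\ell}$, for $\ell=0,1,\dots$, until they fall below $\delta/Q$;
- for each $i$, the first fee at which $q_i\le Q(1+\varepsilon)^{-\ell}$, for $\ell=0,1,\dots$, until this level falls below $\delta/H$.

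The grid has polynomial size. Set $\rho_i(\tau)=a_kq_i(a_{k+1})$ for $\tau\in[a_k,a_{k+1})$, and $\rho_i(H)=0$.

If $a_{k+1}\le\delta/Q$ or $q_i(a_k)\le\delta/H$, then $a_{k+1}q_i(a_k)\le\delta$. Otherwise, the construction and the continuity of $q_i$ give $a_{k+1}\le(1+\varepsilon)a_k$ and $q_i(a_k)\le(1+\varepsilon)q_i(a_{k+1})$. In either case,
$$\rho_i(\tau)\le\tau q_i(\tau)\le(1+\varepsilon)^2\rho_i(\tau)+\delta.$$

*Step 3: optimization.* Give the condition "$\tau_i\ge a_k$" the weight $\rho_i(a_k)-\rho_i(a_{k-1})$. By Step 1 and Lemma 2, we can maximize $\sum_i\rho_i(\tau_i)$ over $Y$ exactly. Let $V^*\ge V_0$ be the true optimum. The maximizer has true objective at least
$$\frac{V^*-n\delta}{(1+\varepsilon)^2}\ge(1-3\varepsilon)V^*.$$
Rescaling $\varepsilon$ completes the proof. Q.E.D.

### B. Proof of Results in Section 2

**Proof of Proposition 1.** Let $z$ be admissible. In a continuum market, split the values or costs at which each active type trades into intervals of masses $x_{ij}$, and assign partner types accordingly. In a finite market, the quantities are $0$ or $1$, so the flow can be taken to be a matching. Use the payments $v_j$ and $c_i$. The utilities are as stated, and (1a) rules out envy.

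Conversely, take an envy-free allocation, and call a type active if a positive mass of it trades. Matched traders of the same type can take each other's places. So can traders matched to the same type. Payments are therefore constant within each such group. This defines marks for the active types. They satisfy (1c), and they satisfy (1a) on edges between active types.

In a continuum market, members of an active type trade if they strictly gain at its price and do not trade if they strictly lose. Hence (1b) holds for active types.

In a finite market, (1b) holds for active types by individual rationality. Here we also round each buyer payment up to the nearest value of a matched buyer, and each seller payment down to the nearest cost of a matched seller. This preserves envy-freeness and does not lower revenue.

For an idle buyer type, set $c_j=0$ and let $v_j$ be the least $v_i$ among active neighbors, or $H$ if there are none. For an idle seller type, set $v_i=H$ and let $c_i$ be the greatest $c_j$ among active neighbors, or $0$ if there are none. Now (1a) holds on all edges.

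By envy-freeness, no member of an idle type strictly gains at these prices. Indifferent members have mass zero, by continuity in a continuum market and by distinctness in a finite one. Thus the profile is admissible.

Finally, the maximum is attained. In a continuum market, $V$ is continuous and the pairs $(z,x)$ satisfying (1) form a compact set. In a finite market, the construction above produces only finitely many profiles. Q.E.D.

**Proof of Theorem 1.** Coordinatewise maxima and minima preserve (1a). Take the partition in Lemma 1. The profile $z\vee z'$ equals $z$ on $P$ and $z'$ on $P'$. On $R$ its quantities equal $q=q'$, and every edge used by $x$ has equal marks at its ends in both $z$ and $z'$.

Therefore $x$ on $P\cup R$, together with $x'$ on $P'$, satisfies (1b) and (1c) for $z\vee z'$. For $z\wedge z'$, use $x'$ on $P$ and $x$ on $P'\cup R$. The identity holds because each term in the first expression of (2) depends on a single coordinate. Q.E.D.

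### C. Proof of Results in Section 3

**Proof of Theorem 2.** Round every $c_t$ down to the grid consisting of $0$ and the costs. Round every $v_t$ up to the grid consisting of the values and $H$. This preserves quantities and admissibility and does not lower revenue. So we may restrict attention to profiles on these grids.

Write $z'\preceq z$ if $c'\le c$ and $v'\ge v$. Given any grid profile $z^0$, we show how to find the $\preceq$-greatest admissible grid profile below $z^0$. At least one admissible profile lies below $z^0$, namely the no-trade profile with all marks $(0,H)$.

Start from $z=z^0$. We maintain the invariant that every admissible grid profile $z'\preceq z^0$ satisfies $z'\preceq z$. Let $q$ be the quantities induced by the current $z$. Repeatedly perform the first applicable step below.

*Step A.* If $c_j>c_i$ on some edge, set $c_j=c_i$. If $v_j>v_i$ on some edge, set $v_i=v_j$. The invariant is preserved because $z'$ satisfies (1a).

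*Step B.* For a set $J$ of buyers, let $\Gamma(J)$ be the set of sellers $i$ with $v_i=v_j$ for some neighbor $j\in J$. Let $\Delta(J)=q(J)-q(\Gamma(J))$. If $\max\Delta>0$, take an inclusion-minimal maximizer $J$, which one matching computation finds. Raise $v_j$ by one grid step for all $j\in J$.

To check the invariant, suppose that $J_0=\{j\in J:v'_j=v_j\}$ is nonempty. If $x'_{ij}>0$ with $j\in J_0$, then $v'_i=v'_j=v_j\le v_i\le v'_i$. So $i\in\Gamma(J)$ and $v'_i=v_i$.

On the other hand, each $i\in\Gamma(J\setminus J_0)$ has a neighbor $k\in J\setminus J_0$ with $v'_i\ge v'_k>v_k=v_i$. Hence $x'$ serves $J_0$ only from $\Gamma(J)\setminus\Gamma(J\setminus J_0)$. Since $q'_i\le q_i$ for sellers,
$$q(J_0)=q'(J_0)\le q(\Gamma(J))-q(\Gamma(J\setminus J_0)).$$
This gives $\Delta(J\setminus J_0)\ge\Delta(J)$, contradicting minimality. Thus $v'_j>v_j$ for all $j\in J$. Applying this to the no-trade profile also shows that the next grid point exists.

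*Step C.* Proceed as in Step B with the sides exchanged. Use the edges with $c_i=c_j$, and lower $c_i$ by one grid step on a minimal set of sellers with maximum positive excess supply. The argument is symmetric.

Each step moves a coordinate monotonically along its grid, so there are $O((n+m)^2)$ steps. At termination, (1a) holds and Hall's theorem gives two matchings between active traders. The first, $x$, covers the active buyers and uses edges with $v_i=v_j$. The second, $\hat x$, covers the active sellers and uses edges with $c_i=c_j$. Both are therefore perfect on the active traders, and
$$\sum x_{ij}(c_i-c_j)=\sum\hat x_{ij}(c_i-c_j)=0.$$
By (1a), $x$ also uses only edges with $c_i=c_j$. So $z$ is admissible, and by the invariant it is the greatest admissible grid profile below $z^0$.

Now write admissible grid profiles in the coordinates $(-c,v)$. By Theorem 1, they are closed under maximum. The procedure finds the least elements required by Lemma 2: start with the constrained coordinate, if any, at its threshold, and all other coordinates at their lowest grid points.

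There are $O((n+m)^2)$ thresholds. By (2), revenue is a constant plus a weighted sum of threshold indicators. Lemma 2 and Proposition 1 complete the proof. Q.E.D.

**Proof of Theorem 3.** *Part (i).* For each $a$, the profile $z(a)$ is admissible. Indeed, it is obtained from $e(a)$ by lowering the marks of idle buyers and raising those of idle sellers, without changing quantities.

Let $\boldsymbol\tau$ be feasible in (3), and let $T_a=\{t:\tau_t=a,\ q_t(a)>0\}$. Consider an edge $(i,j)$ used by an equilibrium flow for the flat fee $a$. If $j\in T_a$, then
$$z_i(a)=z_j(a)\le z_i(\tau_i).$$
Type $i$ is active at $a$. By Lemma 3, it is active at $\tau_i$ with the same mark. Comparing fees gives $\tau_i=a$, so $i\in T_a$. Likewise, if $i\in T_a$, then $z_j(\tau_j)\le z_i(a)=z_j(a)$ gives $j\in T_a$.

Thus no equilibrium flow for the fee $a$ crosses the boundary of $T_a$. Restrict such a flow to $T_a$, and add these restrictions over the nonempty sets $T_a$. The sum satisfies (1b) and (1c), and (1a) is the constraint in (3).

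Conversely, let $z$ be admissible with nonnegative fees for active types. Put $\tau_t=v_t-c_t$ for active types and $\tau_t=H$ for idle ones. For active $t$, the marks $z_t$ and $e_t(\tau_t)$ have the same fee, so Lemma 3 gives $z_t=z_t(\tau_t)$. For idle types, $z_j(H)\le z_j$ and $z_i(H)\ge z_i$. Hence $\boldsymbol\tau$ is feasible.

*Part (ii).* Let $z$ be admissible. All fees in $z\vee e(0)$ are nonpositive, and all fees in $z\wedge e(0)$ are nonnegative. Since $V(e(0))=0$, Theorem 1 gives
$$V(z\wedge e(0))=V(z)-V(z\vee e(0))\ge V(z).$$
So negative fees are never needed. Part (i), equation (2), and Proposition 1 give the claim.

*Part (iii).* Note that $z_i(a)$ has first coordinate $p_i(a)$, and $z_j(a)$ has second coordinate $\min\{p_j(a)+a,\bar v_j\}$. By Lemma 4, the constraint for edge $(i,j)$ is equivalent to $\tau_j\ge f_{ij}(\tau_i)$ and $\tau_i\ge f_{ji}(\tau_j)$, where
$$f_{ij}(a)=\min\{\tau:\ q_j(\tau)=0\ \text{ or }\ p_j(\tau)\le p_i(a)\},$$
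$$f_{ji}(a)=\min\big\{\tau:\ q_i(\tau)=0\ \text{ or }\ p_i(\tau)+\tau\ge\min\{p_j(a)+a,\bar v_j\}\big\}.$$
Both maps are nondecreasing. Both defining sets contain $a$, because $p_j(a)\le p_i(a)$. By Lemma 5(i), the maps are tame.

Lemma 5(ii) returns an exactly feasible $\boldsymbol\tau$ with revenue at least $(1-\varepsilon)V_{EF}$. One maximum flow on the edges with equal marks yields $x$, and Proposition 1 yields the mechanism. Q.E.D.

**Proof of Corollary 1.** Take an optimal $\boldsymbol\tau$ in (3). By connectedness and the proof of Theorem 3(i), any nonempty $T_a$ contains every type that is active at the flat fee $a$. These active sets are nested, while the sets $T_a$ are disjoint. So only one $T_a$ is nonempty, and the revenue is that of the flat fee $a$. Q.E.D.

### D. Proof of Results in Sections 4 and 5

**Proof of Theorem 4.** *Part (i).* Take an equilibrium under $\beta$ and set $\tau_i=\beta(p_i)-p_i$. The marks $(p_i,\beta(p_i))$ and $e_i(\tau_i)$ have the same fee. By Lemma 3, either they are equal or $i$ is idle in both profiles. In the latter case, both equal $(0,\tau_i)$.

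By (4), two distinct points of $\mathcal C_i$ either are incomparable or both have first coordinate $0$. The graph of a nondecreasing function contains no such pair. So the intersection is unique.

*Part (ii).* An equilibrium under a schedule is envy-free. It is also collusion-proof, because its marks are pairwise comparable.

For the converse, take a set $I$ of seller types with pairwise comparable points $(c_i,v_i)\in\mathcal C_i$, each with $c_i>0$. For $\eta>0$, define the schedule
$$\beta_\eta(p)=\max\Big\{p,\ \max_{k\in I}\big[v_k-H(c_k-p)^+/\eta\big]\Big\}.$$
Fix $i\in I$, and let $(c',v')$ be the intersection of its graph with $\mathcal C_i$.

If $c'>c_i$, then (4) gives $v'<v_i\le\beta_\eta(c_i)$. This contradicts the monotonicity of $\beta_\eta$.

If $c'\le c_i-\eta$, then (4) gives $v'>v_i$. But every term defining $\beta_\eta(c')$ is at most $v_i$. We have $c'\le v_i$, the terms with $c_k\ge c_i$ are nonpositive, and the terms with $c_k<c_i$ have $v_k\le v_i$ by comparability.

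Hence $c_i-\eta<c'\le c_i$, and so $v'\ge v_i$. Seller types outside $I$ contribute nonnegative revenue. Thus $\beta_\eta$ earns at least
$$\sum_{i\in I}(v_i-c_i)\,S_i(c_i-\eta). \tag{6}$$

Given an envy-free and collusion-proof allocation, let $I$ be its active seller types with nonnegative fees. Their marks are pairwise comparable, and they lie on the curves $\mathcal C_i$ by Lemma 3. As $\eta\to0$, (6) converges to at least the revenue of the allocation.

*Part (iii).* By part (i) and (6), $V_{sch}$ is the maximum of $\sum_i\tau_iq_i(\tau_i)$ over those $\boldsymbol\tau\in[0,H]^{\mathcal S}$ for which the points $e_i(\tau_i)$ are pairwise comparable. This condition says that $\tau_k\ge g_{ik}(\tau_i)$ for all $i,k\in\mathcal S$, where
$$g_{ik}(a)=\min\{\tau:\ p_k(\tau)\le p_i(a)\ \text{ or }\ p_k(\tau)+\tau\ge p_i(a)+a\}.$$
The defining set contains $a$, so these maps are tame by Lemmas 4 and 5(i).

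Apply Lemma 5(ii) and output $\beta_\eta$, built from the active seller types of the solution. Take $\eta=\varepsilon V_0/(nHM)$, where $M$ is the largest slope of a supply curve. By (6), the additional loss is at most $\varepsilon V_0\le\varepsilon V_{sch}$.

For a list of scenarios, form the disjoint union of the markets and multiply the masses in each by its probability. Scaling does not change equilibrium prices. Revenue in the union therefore equals expected revenue, for every schedule. Q.E.D.

**Proof of Proposition 2.** In unit-demand min-buying pricing, each of $m$ customers has a set of items and a positive budget $B_j$, which we scale to be an integer. Items have unlimited supply. A customer buys her cheapest item if its price is at most $B_j$. The optimal revenue $\mathrm{OPT}$ has no polynomial-time constant-factor approximation unless NP = ZPP (Chalermsook et al. 2013, Theorem 1.1 and its footnote, for sets of constant size). Let $H=2\max_jB_j$. We have $\mathrm{OPT}\ge1$, and optimal prices can be taken in $[1,H]$.

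*Part (i).* Make each item a seller type with $S_i(c)=4m^2c$ on $[0,H]$. Make each customer a buyer type, adjacent to her items, with $D_j(v)=(1-v/(2B_j))^+$.

At optimal item prices $p_i$, buyers pay at least $\mathrm{OPT}/2$ in total. If type $i$ sells $q_i$, the subscription $p_i-q_i/(4m^2)\ge0$ supports these trades as an equilibrium. Sellers keep at most $1/4$ in total, so revenue is at least $\mathrm{OPT}/4$.

Conversely, take any equilibrium under seller-only fees. Halving its prices gives item prices that earn at least half of its revenue. Thus a factor-$\lambda$ approximation yields a factor-$8\lambda$ approximation for item pricing.

*Part (ii).* Replace each item by $m$ sellers with cost $1/2$, and let customer $j$ be a buyer with value $B_j$. Charging optimal item prices and paying $1/2$ to each matched seller is envy-free. It earns at least $\mathrm{OPT}/2$.

Conversely, in any envy-free allocation, all sold copies of an item have the same price. Use these prices, with price $H$ for unsold items. They earn at least the revenue of the allocation in the item pricing problem. Q.E.D.

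**Proof of Corollary 2.** Let $F_\alpha=V+\alpha U$. Since $U$ is separable, $F_\alpha$ satisfies the identity in Theorem 1. Optimality of $z$ gives $F_\alpha(z\wedge z')\le F_\alpha(z)$, and hence $F_\alpha(z\vee z')\ge F_\alpha(z')$. Optimality of $z'$ gives $F_{\alpha'}(z\vee z')\le F_{\alpha'}(z')$.

Subtracting yields $U(z\vee z')\le U(z')$. Under $z\vee z'$, each trader receives the larger of her utilities under $z$ and $z'$. So the traders who strictly prefer $z$ have mass zero. Q.E.D.
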